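# Generic Identifiability of Strongly Connected Hill Networks with Hidden Genes from a Near-Minimal Number of Knockouts

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many knockouts determine a nonlinear gene network when only some genes, the reporters, are measured. The topology, the kinetic parameters, the number of hidden genes and the knockout targets are all unknown. We consider strongly connected networks with additive Hill kinetics, positive basal rates and at least two regulators per hidden gene. The data are exact stationary levels, and the parameters lie outside a null set. Let $\kappa$ be the largest number of edges per cut vertex that a vertex cut separates from the reporters. We prove that any $6\kappa+8$ distinct single-gene knockouts suffice, provided each leaves every other gene with a path to a reporter. The truth is then the only explanation with isolated stationary points and no more parameters, up to the names and units of hidden genes. If no knockout increases $\kappa$, then $3\kappa+8$ suffice. When each edge has its own kinetics, fewer than $3\kappa-1$ do not. The sufficient bounds follow from a general theorem, proved by functional transcendence, that turns a redundant rank condition into global uniqueness across networks of different sizes and topologies.**

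***Index Terms*—network identification, hidden nodes, stationary points, Hill kinetics, functional transcendence**

## I. Introduction

A mechanistic model of a gene network specifies which genes interact and through which response functions. A standard way to learn such a model is to delete genes and record the levels at which the system settles. Wai, Scaglione, Barzel and Leshem [1] asked how few of these stationary points determine the topology and the dynamics together. They proposed selecting the sparsest consistent network and linked its success to graph expansion. Their guarantee for gene networks assumes known dynamics and a random regular graph, and it holds up to a linearization error.

Their approach also requires every gene to be measured, so that the steady state equations split into one regression per gene. With hidden genes, the regressors themselves are unknown. A competing model may use other hidden genes, wire them differently and select other equilibria. Moreover, a knockout is a discrete operation. It offers no input that can be varied continuously or drawn from a density.

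There is one evident obstruction to recovery. Suppose a set $X$ of genes separates $m$ edges from the measured genes. Each experiment passes only $|X|$ numbers through this cut, whereas each edge carries a weight, a threshold and a Hill exponent. At least $3m/|X|$ stationary points are therefore needed. We show that, for generic parameters and under the assumptions of Section IV, this count is nearly sufficient for exact and global recovery.

**Notation.** An edge $e=(j,i)$ has tail $j$ and head $i$, and we write $e\to i$. Paths are directed, include their endpoints and may have length zero. The *upstream graph* of a gene is induced by the genes that have a path to it. Primes mark a competing model. "Almost every" refers to Lebesgue measure.

### A. Prior Work

One line of work assumes that all states are observed. Besides [1], it includes compressed sensing of linear networks [2] and generic identifiability of linear stochastic dynamics from interventions [3]. Partial measurement is studied for linear networks in [4] and for nonlinear networks in [5], [6], with a known graph and access to input-output maps. Even in the linear case, generic local identifiability does not imply generic global identifiability [7].

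A second line recovers hidden structure from a complete input-output map, for feedforward networks [8], [9] and for recurrent networks with time-varying inputs [10]. Sontag [11] showed that $2P+1$ generic inputs can replace the complete map in an analytic model with $P$ parameters. Recent developments include a version with some prescribed inputs [12] and stable sampling of feedforward tanh networks of fixed architecture [13]. Ovchinnikov *et al.* [14] relate the numbers of generic experiments needed for local and global identifiability, which is the closest precedent for our Theorem 1. These finite-sample results use a fixed model and generic continuous inputs or initial states. Our setting has neither.

Our main external tool is due to Ax [15], in the form isolated by Kirby [16]. Its application to generic exponents follows an idea of Bays, Kirby and Wilkie [17]. The use of a redundant generic row is familiar from matroid theory [18]. The role of redundancy, the terminology and the recovery from unlabeled data parallel global rigidity of frameworks [19], [20].

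### B. Contributions and Organization

Theorem 1 reduces global identifiability to a rank condition on an explicit matrix. Theorem 2 expresses that condition through vertex cuts, with nearly matching bounds. Section V derives three consequences. One is that, on 2-connected bounded-degree expanders with $N$ genes, $M\ge2$ reporters call for $\Theta(N/M)$ single-gene knockouts, whenever that many are available. This holds wherever the reporters and the knockouts are placed.

Section II describes the model and Section III the recovery problem. Section IV states and proves the theorems, with two propositions deferred to the appendices.

## II. Our Model

A network is a directed graph $G=(V,E)$ on $N$ genes, without self-loops, together with a set $O\subseteq V$ of $M$ *reporters*. The other genes are *hidden*, and every gene has a path to $O$. The dynamics are

$$\dot x_i=-x_i+b_i+\sum_{e=(j,i)\in E}A_e\,\sigma\big(\exp(\beta_e)\,x_j^{\gamma_e}\big),\qquad \sigma(y):=\frac{y}{1+y}.\tag{1}$$

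The edges entering each gene are partitioned into *classes*, and edges in one class share $(\gamma_e,\beta_e)$. The parameter $\theta=(b,A,\gamma,\beta)$ ranges over the open set $\Theta$ defined by

$$\gamma_e>0,\qquad A_e\ne0,\qquad b_i+\sum_{e\to i}\min(A_e,0)>0.\tag{2}$$

Thus repression is allowed, and production rates are positive.

The units of hidden genes cannot be observed. Let $\mathcal S$ be the space of $s\in\mathbb R^V$ that vanish on $O$ and agree on the tails of edges in a common class. The *rescaling* by $s\in\mathcal S$ multiplies $x_i$, $b_i$ and each $A_e$ with $e\to i$ by $\exp(s_i)$. It replaces $\beta_e$ by $\beta_e-\gamma_es_j$ for $e=(j,i)$. The effective number of parameters is

$$P:=\dim\Theta-\dim\mathcal S.$$

**Example 1** (Edge-wise Kinetics). *If every edge is its own class, then $P=3|E|+M$, whatever the number of hidden genes.*

**Example 2** (Node-wise Kinetics). *If all edges entering a gene form one class, then (1) is the gene model of [1], reparametrized and with basal rates added. Here $P\le|E|+3N$.*

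### A. Perturbation Models

Experiment $0$ is unperturbed. Each experiment $k=1,\dots,K$ deletes a set of genes or edges. Genes left without a path to a surviving reporter cannot affect the data, so we discard them too. We call the remaining graph $G_k$, with $G_0=G$, and we call the list $(G_k)$ the *design*.

A stationary point of experiment $k$ is a positive solution of

$$x_{ik}=b_i+\sum_{e\to i,\ e\in G_k}A_e\sigma_{ek},\qquad i\in G_k,\tag{3}$$

where, for $e=(j,i)$,

$$\ell_{jk}:=\log x_{jk},\quad z_{ek}:=\gamma_e\ell_{jk}+\beta_e,\quad y_{ek}:=\exp(z_{ek}),\quad \sigma_{ek}:=\sigma(y_{ek}).$$

Solutions exist by Brouwer's theorem. If there are several, any one may be selected. The *data* are the levels $x_{ok}$ for $o\in O$ and $0\le k\le K$. A deleted reporter reads zero.

## III. Joint Recovery Problem with Hidden Genes

An *explanation* of the data consists of a network $G'$ with the same reporters, its classes and parameters $\theta'$, a design $(G'_k)$, and isolated stationary points that reproduce the data. Its size, topology and deletions are unrestricted. Isolation holds for every asymptotically stable point, and it prevents a continuum of equilibria from acting as extra parameters. We consider

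$$\min\ P'\quad\text{over all explanations of the data}.\tag{4}$$

For edge-wise kinetics, (4) minimizes the number of edges. It is thus the $\ell_0$ problem of [1], with the hidden states and the deletions as additional unknowns.

**Definition 1.** *The network is* identifiable *from the design if the following holds for almost every $\theta\in\Theta$ and every choice of stationary points. Each explanation with $P'\le P$ is obtained from the truth by renaming hidden genes and rescaling.*

Here the truth includes the graph, the classes, the parameters, every $G_k$ and every hidden level $x_{ik}$.

## IV. Identifiability of the Topology and Dynamics

The following assumptions concern the true network only.

**Assumption 1.** *$G$ is strongly connected, $N\ge2$, and every hidden gene has at least two incoming edges.*

**Assumption 2.** *(i) A gene present in two experiments has different upstream graphs in them. (ii) Each edge is absent from at most $t$ of the graphs $G_1,\dots,G_K$, and $K\ge2t+3$.*

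Linearizing (3) gives one equation $R_{ik}=0$ for each gene $i\in G_k$, where

$$\begin{aligned}R_{ik}&:=(\Delta b_i-b_i\xi_{ik})+\sum_{e\to i,\ e\in G_k}\Big[\sigma_{ek}(\Delta A_e-A_e\xi_{ik})+A_e\sigma_{ek}(1-\sigma_{ek})\eta_{ek}\Big],\\ \eta_{ek}&:=\gamma_e\xi_{jk}+\ell_{jk}\Delta\gamma_e+\Delta\beta_e\qquad\text{for }e=(j,i).\end{aligned}\tag{5}$$

The unknowns are $\Delta\theta$ and the relative changes $\xi_{ik}$ of hidden states. We set $\xi_{ok}=0$ for reporters, and we regard $\theta$, $\ell_{jk}$ and $\sigma_{ek}$ as independent indeterminates. Infinitesimal rescalings span the *trivial* solutions:

$$\xi_{ik}=s_i,\quad\Delta b_i=s_ib_i,\quad\Delta A_e=s_iA_e,\quad\Delta\gamma_e=0,\quad\Delta\beta_e=-\gamma_es_j.\tag{6}$$

**Definition 2.** *The design is* rigid *if the rows (5) with $k\ge0$ have only trivial solutions. It is* redundantly rigid *if the system for $k\ge1$ has only trivial solutions after any one row is deleted.*

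Both properties can be tested in randomized polynomial time by substituting random integers.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If the design is redundantly rigid, the network is identifiable.*

*(b) If the design is not rigid, the network is not identifiable. For almost every $\theta$, there is a continuum of explanations on the same graph that are not rescalings of each other.*

For $X\subseteq V$, let $E(X)$ be the set of edges whose head has no path to $O$ avoiding $X$. Define the *congestion*

$$\kappa(G):=\max_{X\ne\emptyset}\frac{|E(X)|}{|X|},\qquad\bar\kappa:=\max_{k\ge1}\kappa(G_k),$$

where the empty graph has congestion zero. If all genes are measured, $\kappa(G)$ is the maximum in-degree. If one gene is measured, it is $|E|$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $K\ge3\bar\kappa+t+6$, the network is identifiable.*

*(b) For edge-wise kinetics, it is not identifiable if $K<3\kappa(G)-1$. For arbitrary classes, it is not identifiable if $K<\kappa(G)-1$.*

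**Roadmap of Analysis.** Step 1 shows that the quantities treated as indeterminates in (5) really are algebraically independent, although all are functions of $\theta$. Step 2 shows that a redundant row forces each of its terms to vanish separately. Step 3 uses this to show that the hidden levels of a competitor are monomials in the true levels and Hill arguments, and then matches the two networks edge by edge.

**Remark 1.** *The theorems concern uniqueness from exact data. They give neither an efficient solver for (4) nor a bound on noise amplification. They make no claim for integer Hill exponents, which form a null set, or for zero basal rates, which (2) excludes.*

### A. Step 1: Reduction to Independent Variables

We use two published facts. The first follows from o-minimality of the real exponential field, definable choice and analytic cell decomposition [21], [22].

**Lemma 1.** *Let $Z\subseteq\Theta\times\mathbb R^m$ be first-order definable in $(\mathbb R,+,\cdot,<,\exp)$. If its projection to $\Theta$ has positive measure, then $Z$ contains the graph of an analytic map on an open ball.*

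Let $\mathcal U$ be a connected open subset of a Euclidean space, and let $\mathcal F$ be the fraction field of the real-analytic functions on $\mathcal U$. A *derivation* is an $\mathbb R$-linear map $D:\mathcal F\to\mathcal F$ obeying the product rule. It need not obey the chain rule for $\exp$. For analytic $u$, define its *twist*

$$\tau_D(u):=\frac{D\exp(u)}{\exp(u)}-Du.$$

The twist is $\mathbb Q$-linear in $u$ and $\mathcal F$-linear in $D$. It vanishes if $u$ is constant or $D$ is a partial derivative.

**Lemma 2** ([15]; see [16, Fact 6.4]). *If the analytic functions $u_1,\dots,u_m$ are $\mathbb Q$-linearly independent modulo $\mathbb R$, then the Kähler differentials $d\exp(u_r)/\exp(u_r)-du_r$ are linearly independent in $\Omega_{\mathcal F/\mathbb R}$. Equivalently, the twists $\tau_D(u_r)\in\mathcal F$ can be prescribed arbitrarily.*

A *generic family* is an analytic map $\theta:\mathcal U\to\Theta$ that has rank $\dim\Theta$ somewhere, together with analytic stationary points for finitely many experiments. For such a family we can prescribe $D\theta$ as well as the twists, by adding a combination of partial derivatives to $D$.

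**Proposition 1.** *The following hold in any generic family of any network.*

*(i) If $x_{ik}=x_{i'k'}$ as functions, then $i=i'$, the two upstream graphs of $i$ coincide, and the two stationary points agree on them.*

*(ii) If $y_{ek}=y_{e'k'}$, then $e=e'$ and the tail states are equal.*

*(iii) The parameters, the distinct $\ell_{ik}$ and the distinct $y_{ek}$ are algebraically independent over $\mathbb R$. The distinct $\ell_{ik}$ and $z_{ek}$ are $\mathbb Q$-linearly independent modulo $\mathbb R$.*

The proof is in Appendix A. Under Assumption 2(i), the actual coefficients in (5) therefore behave exactly like the indeterminates.

Define the matrix $J_k$, indexed by the genes of $G_k$, by

$$(J_k\xi)_i=x_{ik}\xi_i-\sum_{e=(j,i)\in G_k}A_e\sigma_{ek}(1-\sigma_{ek})\gamma_e\xi_j,$$

with $x_{ik}$ expanded as in (3). In a generic family,

$$J_k\text{ is invertible, and }(J_k^{-1})_{ji}\ne0\text{ whenever }i\text{ has a path to }j\text{ in }G_k.\tag{7}$$

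To see this, specialize the independent variables $\sigma_{ek}$ to zero off a simple path from $i$ to $j$.

**Proof of Theorem 1(b).** By Lemma 1 and Proposition 1, a fixed nonzero polynomial in $(\theta,\ell,\sigma)$ is nonzero for almost every $\theta$ at all choices of stationary points. Hence, almost everywhere, every $J_k$ is invertible and (5) attains its symbolic rank. In particular, the true stationary points are isolated, so the truth is itself an explanation.

Near such a $\theta$, the data are an analytic function of the parameters, of constant rank. If the design is not rigid, the level sets of this function have dimension greater than $\dim\mathcal S$. ∎

### B. Step 2: Consequences of Redundancy

Call a row of a linear system *redundant* if it is a combination of the other rows. We allow an extra unknown $\omega$ in (5), replacing $\eta_{ek}$ by $\eta_{ek}+\nu_{ek}\omega$ with $\nu_{ek}\in\mathbb R(\theta)$. We also allow some unknowns to be fixed at zero.

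**Lemma 3.** *Suppose $R_{ik}$ is redundant in a homogeneous system over $\mathbb R(\theta,\ell,\sigma)$ whose other rows do not involve the variables $\sigma_{ek}$ with $e\to i$. Then every solution, over any extension field, satisfies*

$$\Delta b_i=b_i\xi_{ik},\qquad\Delta A_e=A_e\xi_{ik},\qquad\eta_{ek}+\nu_{ek}\omega=0\qquad(e\to i,\ e\in G_k).\tag{8}$$

*Proof.* The solution space is defined by the other rows, so it has a basis free of these variables. On each basis vector, $R_{ik}=0$ is a polynomial identity in them. The polynomials $1$, $\sigma_{ek}$ and $\sigma_{ek}(1-\sigma_{ek})$ are linearly independent, which gives (8). ∎

**Lemma 4.** *Fix one experiment of a generic family and omit its index. Suppose that $\nu_e\in\mathbb R(\theta)$ and*

$$(J\xi)_i=\sum_{e\to i}A_e\sigma_e(1-\sigma_e)\nu_e\quad\text{for all }i.\tag{9}$$

*(i) If $c^\top\xi\in\mathbb R(\theta)$ for a nonzero vector $c$ over $\mathbb R(\theta)$, then some $\xi_i$ is zero.*

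*(ii) If $\xi_j=0$, then $\xi$ and $\nu$ vanish on the upstream graph of $j$.*

*Proof.* Equation (9) is (5) with $\Delta\theta=0$ and $\omega=1$, where all $\xi_i$ are now unknowns. Let $c_0$ be the value of $c^\top\xi$, and append the row $c^\top\xi-c_0\omega$ to the homogeneous system. There is a solution with $\omega=1$, so the new row is a combination of the old ones, with coefficients $\pm c^\top J^{-1}$. Every old row with a nonzero coefficient is redundant, and (8) gives $\xi_i=0$ for it. This proves (i).

For (ii), take $c$ to be the $j$th coordinate vector. By (7), every upstream row is redundant, and (8) gives both conclusions. ∎

We need one more algebraic statement. Let $\mathcal C\supseteq\mathbb R$ be a subfield that is algebraically closed within $\mathcal F$. A *Hill system over $\mathcal C$* is a finite set of blocks $(x;y_1,\dots,y_d)$ of positive analytic functions, with $d\ge1$ and

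$$x=c+\sum_ea_e\sigma(y_e).$$

Here $c$ and $a_e\ne0$ are analytic functions in $\mathcal C$, and all subset sums $c+\sum_{e\in S}a_e$ are positive. The $y$'s of all blocks together are required to be algebraically independent over $\mathcal C$. Each $x$ has a pole along $y_e=-1$, so no nontrivial monomial in the members of the system lies in $\mathcal C$.

**Proposition 2.** *Suppose each member of either of two Hill systems is, up to a factor in $\mathcal C$, a monomial with rational exponents in the members of the other. Then the blocks can be paired, and within paired blocks $x$ with $x$ and the $y$'s with the $y$'s, so that each member equals its partner or the reciprocal of its partner, up to a factor in $\mathcal C$.*

The proof is in Appendix B.

### C. Step 3: Concluding the Proofs

**Proof of Theorem 1(a).** Suppose that a set of $\theta$ of positive measure admits wrong explanations with $P'\le P$. There are countably many choices of graph, classes and design, so we may fix one. Being a wrong explanation of this type is a definable condition. By Lemma 1, on some ball, the true stationary points and a wrong explanation are analytic functions of $\theta$. Let $\mathcal U$ be the product of this ball with $\mathcal S'$, where the second factor rescales the explanation.

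*1) The competitor is a generic family.* By rigidity, the data have rank at least $P$ on a dense open set. Let $r$ be the maximal rank of $\theta'$, and work where it is attained. The competing stationary points are isolated, so they are constant along connected level sets of $\theta'$. The data thus factor locally through the $r$-dimensional image of $\theta'$. They are also constant along the rescaling orbits in that image, which have dimension $\dim\mathcal S'$. Therefore

$$P\le r-\dim\mathcal S'\le P'\le P,$$

and $r=\dim\Theta'$. Proposition 1 and (7) now apply to both networks.

*2) The knockouts tie the two networks together.* Let $B$ be the $\mathbb Q$-span of $\mathbb R$ and all $\ell'_{ak},z'_{fk}$ with $k\ge1$. Define $W'$ in the same way with $k\ge0$. Let $W$ be the span of $W'$ and all true $\ell_{ik},z_{ek}$. Put

$$\mathcal D:=\{D:\ D\theta'=0,\ \tau_D|_B=0\},\qquad\mathcal C:=\bigcap_{D\in\mathcal D}\ker D.$$

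Applying $D\in\mathcal D$ to the competing equations (3) gives $J'_k\,D\ell'_{\cdot k}=0$ for $k\ge1$. Hence $\mathcal D$ consists exactly of the derivations that vanish on the field $\mathbb R(\theta',\ell'_{ak},y'_{fk}:k\ge1)$. It follows that $\mathcal C$ is the algebraic closure of this field within $\mathcal F$. It contains $B$, $\exp(B)$ and the data with $k\ge1$.

Call $D$ *rational* if $\tau_D(W)\subseteq\mathbb Q$. By Lemma 2, every linear functional $W/B\to\mathbb Q$ is the twist of a rational $D\in\mathcal D$. The rational derivations span $\mathcal D$ over $\mathcal F$. Indeed, any $D\in\mathcal D$ has the same twist on $W$ as a combination of them, and a derivation with zero twist on $W$ is rational.

Take a rational $D\in\mathcal D$ and apply it to the true equations (3) with $k\ge1$. We obtain a solution of the augmented system (5), with

$$\Delta\theta=D\theta,\quad\xi_{ik}=\frac{Dx_{ik}}{x_{ik}},\quad\omega=1,\quad\nu_{ek}=\tau_D(z_{ek})-\gamma_e\tau_D(\ell_{jk})\in\mathbb Q(\gamma).$$

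The column of $\omega$ is thus a combination of the other columns, so adding it changes no dependence among the rows. By redundant rigidity, every row is redundant, and (8) holds throughout.

In particular $\xi_{jk}=Db_j/b_j$ does not depend on $k$. For a fixed edge $e=(j,i)$, it follows that $\nu_{ek}+\ell_{jk}D\gamma_e$ does not depend on $k$ either. The edge occurs in at least three experiments with $k\ge1$, and for any three,

$$(\nu_{ek}-\nu_{ek'})(\ell_{jk}-\ell_{jk''})=(\nu_{ek}-\nu_{ek''})(\ell_{jk}-\ell_{jk'}).$$

The $\ell$'s are algebraically independent over $\mathbb R(\theta)$, so $\nu_{ek}=\nu_{ek'}$ and $D\gamma_e=0$. Since $\gamma_e\notin\mathbb Q$, the twists of $\ell_{jk}-\ell_{jk'}$ and $z_{ek}-z_{ek'}$ both vanish.

These conclusions hold for every rational $D\in\mathcal D$. Together with (8) they give, for $k,k'\ge1$ and the genes and edges present,

$$\gamma_e,\ \ A_e/b_i,\ \ x_{ik}/b_i,\ \ y_{ek}\ \in\mathcal C,\tag{10}$$

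$$\ell_{jk}-\ell_{jk'},\ \ z_{ek}-z_{ek'}\ \in B\qquad\text{if }e=(j,i)\in G_k\cap G_{k'}.\tag{11}$$

The rows of experiment $0$ are redundant in the full system as well. Delete $R_{i0}$ and take a solution. After subtracting a trivial solution we have $\Delta\theta=0$, and $J_0\xi_{\cdot0}$ is supported at $i$. Since $\xi_{o0}=0$ for a reporter $o$, (7) forces $J_0\xi_{\cdot0}=0$.

We may therefore repeat the argument with $k\ge0$, using the rational $D\in\mathcal D$ whose twist vanishes on $W'$. This gives

$$\ell_{j0}-\ell_{jk},\ \ z_{e0}-z_{ek}\ \in W'\qquad\text{if }e=(j,i)\in G_k.\tag{12}$$

*3) The unperturbed states give two bases of $W'/B$.* Call a competing gene $a$ *new* if $\ell'_{a0}$ differs from every $\ell'_{ak}$ with $k\ge1$. Define new edges in the same way from $z'_{f0}$. By Proposition 1, the new $\ell'_{a0}$ and $z'_{f0}$ form a basis of $W'/B$, and the new $\ell'_{a0}$ and $y'_{f0}$ are algebraically independent over $\mathcal C$. The head of a new edge is new. All reporters are new, by Assumption 2(i).

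For each true edge $e$, choose $k(e)\ge1$ with $e\in G_{k(e)}$. For each true gene $j$, let $k(j)=k(e)$ for some edge $e$ leaving $j$. Define

$$u_j:=\ell_{j0}-\ell_{j,k(j)},\qquad w_e:=z_{e0}-z_{e,k(e)},\qquad\hat x_i:=x_{i0}/b_i,\qquad y_e:=y_{e0}.$$

By (12), $u_j$ and $w_e$ lie in $W'$. Any two edges occur together in some $G_k$ with $k\ge1$, so (10) and (11) give

$$\exp(u_j)/\hat x_j,\quad\exp(w_e)/y_e,\quad w_e-\gamma_eu_j\ \in\mathcal C\qquad\text{for }e=(j,i).\tag{13}$$

Also $\hat x_i=1+\sum_{e\to i}(A_e/b_i)\sigma(y_e)$ has coefficients in $\mathcal C$. Hence, for rational $D\in\mathcal D$, equation (9) holds with

$$\xi_i=D\hat x_i/\hat x_i=Du_i+\tau_D(u_i),\qquad\nu_e=\tau_D(w_e)-\gamma_e\tau_D(u_j).$$

For a reporter $o$, we have $u_o\equiv\ell'_{o0}\not\equiv0$ modulo $B$, and $b_o\in\mathcal C$ by (10).

We claim that the $u_j$ and $w_e$ are independent modulo $B$. Suppose $\sum q_ju_j+\sum q_ew_e\in B$ with rational coefficients, not all zero. Put $c_j=q_j+\sum_{e\text{ leaving }j}q_e\gamma_e$. Edges leaving $j$ lie in different classes, so $c\ne0$. Choose a rational $D\in\mathcal D$ with $\tau_D(u_o)=1$. By (13), $\sum c_jDu_j=0$, so $c^\top\xi\in\mathbb R(\theta)$. The two parts of Lemma 4 and strong connectivity give $\nu=0$. Then $\tau_D(u_j)=0$ for every $j$, a contradiction.

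We claim that they also span $W'/B$. Let a rational $D\in\mathcal D$ have zero twist on all $u_j$ and $w_e$. Then $\xi=0$, so $Dx'_{o0}=Dx_{o0}=0$ for all reporters. Apply Lemma 4(ii) to experiment $0$ of the competitor. Each of its edges $f$, with tail $a$, is upstream of a reporter, so $\tau_D(z'_{f0})-\gamma'_f\tau_D(\ell'_{a0})=0$. Both twists are rational, so both vanish. Every competing gene is a tail or a reporter, and hence $\tau_D$ vanishes on $W'$. This proves the claim.

*4) Matching the networks.* The twists of the $u_j$ and $w_e$ can now be prescribed freely within $\mathcal D$. By (13), these $N+|E|$ twists are linear functions of the $N+|E|$ values $Du_j$ and $Dy_e$. Those values are therefore free too, so the $y_e$ are algebraically independent over $\mathcal C$. Thus $(\hat x_i;y_e)$ is a Hill system. By (13) and the multiplicative independence of its members,

$$v\in W'\ \text{ and }\ \exp(v)\in\mathcal C\quad\Longrightarrow\quad v\in B.\tag{14}$$

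For a new competing gene $a$, write $x'_{a0}=c_a+\sum_{f\to a,\ f\text{ new}}A'_f\sigma(y'_{f0})$, where $c_a\in\mathcal C$ collects the other terms. The sum is nonempty by (14), and the subset sums are positive by (2). So the new states form a second Hill system.

By part 3), Proposition 2 applies. With (14), it gives a head-preserving bijection $\pi$ from the true genes and edges to the new ones, and signs $\varepsilon_i,\varepsilon_e$, such that

$$u_i\equiv\varepsilon_i\ell'_{\pi i,0},\qquad w_e\equiv\varepsilon_ez'_{\pi e,0}\pmod B.$$

For reporters, $\pi o=o$ and $\varepsilon_o=1$.

Let $e=(j,i)$, and let $a$ be the tail of $\pi e$. The last relation in (13) becomes

$$\varepsilon_e\gamma'_{\pi e}\ell'_{a0}-\varepsilon_j\gamma_e\ell'_{\pi j,0}\in\mathcal C.$$

Algebraic independence forces $a=\pi j$ and $\varepsilon_e\gamma'_{\pi e}=\varepsilon_j\gamma_e$. Exponents are positive, so $\varepsilon_e=\varepsilon_j$ and $\gamma'_{\pi e}=\gamma_e$. Thus $\pi$ preserves tails. It also preserves classes, since different classes have different exponents as functions.

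Suppose $\varepsilon_i=-1$ for a hidden gene $i$, and take $e\to i$. As a rational function of the new $y'$, the state $x'_{\pi i,0}$ has a pole along $y'_{\pi e,0}=-1$. So $\hat x_i$ must vanish identically on this hyperplane. But $i$ has a second incoming edge, and $\hat x_i$ is therefore infinite or nonconstant there. Hence all signs are $+1$.

Put $s_i=\ell'_{\pi i,0}-\ell_{i0}$. Comparing poles and coefficients in the proportional functions $\hat x_i$ and $x'_{\pi i,0}$ gives $y'_{\pi e,0}=y_e$ and

$$A'_{\pi e}=\exp(s_i)A_e,\qquad c_{\pi i}=\exp(s_i)b_i,\qquad\beta'_{\pi e}=\beta_e-\gamma_es_j.$$

Since classes are preserved, $s$ takes values in $\mathcal S$.

Suppose $G'$ has $n$ further genes and $m$ further edges. Then $\dim\Theta'\ge\dim\Theta+n+m$ and $\dim\mathcal S'\le\dim\mathcal S+n$, so $P'\ge P+m$. Hence $m=0$. Every gene has a path to a reporter, so $n=0$ too. In particular $c_a=b'_a$, and the competitor is the true network, renamed and rescaled.

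Finally, undo the renaming and rescaling. The $2(K+1)$ stationary points of the two models form one generic family of the true network. Proposition 1(i), applied at each surviving reporter, shows that $G'_k=G_k$ and that all states agree. The explanation was therefore not wrong, a contradiction. ∎

**Remark 2.** *Two regulators were needed only to exclude $\varepsilon_i=-1$. If the truth and the explanations are restricted to positive weights, as in [1], this requirement can be dropped. The end of Appendix B then gives $\varepsilon_e=\varepsilon_i$ for $e\to i$, and connectivity makes all signs $+1$.*

**Proof of Theorem 2(a).** We prove redundant rigidity. Give each edge its own unknowns $\Delta\gamma_e$ and $\Delta\beta_e$, and subtract (6) with $s_j=\Delta b_j/b_j$ for hidden $j$. This produces a *reduced system*, over $k\ge1$, in which $\Delta b_j=0$ for hidden genes. A solution of the original system that reduces to zero is trivial. It suffices to show that the reduced system has only redundant rows and only the zero solution.

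Let $\Sigma$ be the set of pairs $(i,k)$ whose row is redundant, and let $T$ be its complement. No linear dependence involves a row of $T$. Hence each row of $\Sigma$ is redundant within $\Sigma$, and the rows of $T$ are independent on the solution space $\mathcal N$ of $\Sigma$. In particular $|T|\le\dim\mathcal N$.

For every gene, either $\Delta b_i$ or $\xi_{ik}$ is fixed at zero. So Lemma 3 gives, on $\mathcal N$,

$$\xi_{ik}=\Delta b_i=\Delta A_e=\eta_{ek}=0\qquad\big((i,k)\in\Sigma,\ e\to i,\ e\in G_k\big).\tag{15}$$

Let $\partial T$ consist of those $(j,k)\in T$ for which $j$ is a reporter or has a child $i$ in $G_k$ with $(i,k)\in\Sigma$. For these pairs, $\xi_{jk}$ is zero or is determined by $\Delta\theta$ through (15). Let $q$ be the dimension of the projection of $\mathcal N$ to the parameter unknowns. Then $\dim\mathcal N\le q+|T|-|\partial T|$, and so

$$|\partial T|\le q.\tag{16}$$

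In each $G_k$, every path from $T$ to a reporter meets $\partial T$. Among the experiments containing an edge $e$, let $f_e$ count those where its head is in $T$, and $m_e$ those where it is in $\Sigma$. With $K_0:=K-t$, we have

$$f_e+m_e\ge K_0,\qquad\sum_ef_e\le\bar\kappa\,|\partial T|.\tag{17}$$

Set $L=\lfloor K_0/3\rfloor+1\ge2$. We bound $q$ by counting scalars that determine all parameter unknowns on $\mathcal N$.

- *Edges with $m_e<L$.* If $m_e=0$, we spend three scalars, and $f_e\ge K_0$. Otherwise $\Delta A_e=0$, so we spend two, and $f_e\ge2K_0/3$. The cost is at most $3f_e/K_0$ in both cases.

- *Edges $e=(j,i)$ with $m_e\ge L$.* Again $\Delta A_e=0$. In the $m_e$ experiments concerned, $\gamma_e\xi_{jk}=-\Delta\beta_e-\ell_{jk}\Delta\gamma_e$. Any two of these $\xi_{jk}$ determine $\Delta\beta_e$, $\Delta\gamma_e$ and all the others. Each of them is zero or belongs to a hidden pair in $\partial T$. Process these edges in turn. If two of the values are already determined, we spend nothing. If exactly one is, we spend one scalar and determine at least $L-1$ new values. If none is, we spend two and determine at least $L$. The cost is at most $2/L$ per hidden pair in $\partial T$.

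- *Reporters.* We have $\Delta b_o=0$ unless all rows of $o$ lie in $\partial T$. There are at least $K_0$ such rows, so the cost is at most $2/L$ per reporter pair in $\partial T$.

Combining these counts with (16) and (17),

$$|\partial T|\le q\le\Big(\frac{3\bar\kappa}{K_0}+\frac2L\Big)|\partial T|.$$

The factor is strictly less than $(3\bar\kappa+6)/K_0\le1$. Hence $\partial T=\emptyset$ and $q=0$. It follows that $T=\emptyset$ and $\mathcal N=0$. Theorem 1(a) applies. ∎

**Proof of Theorem 2(b).** Let $X$ attain $\kappa(G)$, and let $S\supseteq X$ be the set of genes with no path to $O$ avoiding $X$. The genes of $S\setminus X$ are hidden, and their children lie in $S$. Set all unknowns to zero except the parameters of the edges in $E(X)$ and the $\xi_{jk}$ with $j\in S\setminus X$.

The rows of genes outside $S$ then vanish. The remaining rows outnumber the remaining state unknowns by at most $(K+1)|X|$. For edge-wise kinetics there are $3|E(X)|$ parameter unknowns. For arbitrary classes, we keep only the $|E(X)|$ weights. Under the stated bounds there is a nonzero solution with $\Delta b=0$, which is not trivial. Theorem 1(b) applies. ∎

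## V. Case Studies

### A. Single-Gene Knockouts

**Corollary 1.** *Let Assumption 1 hold and put $\kappa=\kappa(G)$. Delete $K\ge7$ distinct genes, one per experiment, so that each deletion leaves every other gene with a path to a surviving reporter. The network is identifiable if $K\ge6\kappa+8$. If no deletion increases the congestion, $K\ge3\kappa+8$ suffices. For edge-wise kinetics, the network is not identifiable if $K<3\kappa-1$.*

*Proof.* We may take $t=2$. Consider two experiments and a gene $j$ present in both. Take a path in $G$ to $j$ from a gene deleted in one of them, and consider the last gene on it that is deleted in either. That gene is upstream of $j$ in exactly one of the two experiments, so Assumption 2 holds.

The edges behind a cut $X$ in $G-v$ lie behind $X\cup\{v\}$ in $G$. Hence $\bar\kappa\le2\kappa$, and Theorem 2 applies. ∎

### B. Expander Networks

**Corollary 2.** *Let $G$ contain both orientations of each edge of a 2-connected graph of maximum degree $d$, and no other edges. Suppose every set $U$ of at most $N/2$ genes has at least $h|U|$ neighbors outside $U$, where $h>0$. For any $M\ge2$ reporters, any*

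$$K\ge6(1+1/h)\,dN/M+8$$

*distinct single-gene knockouts identify the network. Under Assumption 2, no design with $K<|E|/M-1$ does.*

*Proof.* Take a cut $X$, and let $S$ be as in the proof of Theorem 2(b). No edge joins $S\setminus X$ to $V\setminus S$, so the smaller of these sets has size at most $|X|/h$. If it is $S\setminus X$, then $|S|\le(1+1/h)|X|$. Otherwise $M\le(1+1/h)|X|$, because $S\setminus X$ contains no reporter.

In both cases $|E(X)|\le d|S|\le(1+1/h)\,d|X|N/M$. Taking $X=O$ gives $\kappa(G)\ge|E|/M$. Apply Corollary 1 and Theorem 2(b). ∎

For fixed $d$ and $h$, a fixed fraction of the genes and a constant number of knockouts thus determine the whole network. So do a sufficiently large constant number of reporters and all $N$ single-gene knockouts, when $N$ is large.

### C. One Reporter

**Corollary 3.** *Let $M=1$ and $N\ge4$, and let $G$ remain strongly connected after deleting at most two genes. Suppose the experiments delete distinct sets of one or two hidden genes, with no gene used more than $(N-2)/2$ times, and that $K\ge2N-1$. The network is identifiable if $K\ge3|E|+2$. For edge-wise kinetics, it is not identifiable if $K<3|E|$.*

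Such designs exist with up to about $N^2/4$ experiments, which is enough for large sparse graphs.

*Proof.* Assumptions 1 and 2 hold with $t=N-2$, and each $G_k$ has at least $t$ edges. Each experiment has one more row than state unknowns. The reduced system has $3|E|+1$ parameter unknowns, so $K\ge3|E|+2$ implies $\Sigma\ne\emptyset$.

In any dependence among rows, the coefficients in experiment $k$ must cancel the hidden columns of $J_k$. They are therefore a multiple of the reporter's row of $J_k^{-1}$. By (7), $\Sigma$ is a union of whole experiments, say $n$ of them.

The rows of $\Sigma$ have rank at most $|\Sigma|-1$. By (15), their span contains $|\Sigma|-n$ state coordinates, the coordinate $\Delta b_o$ and at least $t$ weight coordinates. Hence $n\ge t+2$, and every edge occurs in two of these experiments. Now (15) gives $q=0$, and (16) gives $T=\emptyset$. Theorem 1(a) applies.

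For edge-wise kinetics with $K<3|E|$, we have $K+1<P$. Counting rows and unknowns shows that the design is not rigid. ∎

## VI. Conclusions

For generic strongly connected Hill networks satisfying our assumptions, redundant local information implies global uniqueness. Exact reporter levels then determine the hidden genes, the topology, the dynamics and the perturbed graphs, up to names and units. The number of knockouts required is governed by the most congested vertex cut between the edges and the reporters. Efficient reconstruction and the measurement precision it would need remain open.

## Appendix A: Proof of Proposition 1

Let $Z$ be the $\mathbb Q$-span of $\mathbb R$ and all $z_{ek}$, and let $W$ be the span of $Z$ and all $\ell_{ik}$. Put $m=\dim Z/\mathbb R$, $r=\dim W/Z$ and $p=\dim\Theta$. Choose a set $I$ of $\ell$'s that forms a basis of $W/Z$.

Every other $\ell$ is a real constant plus a rational combination of elements of $I$ and of functions $\gamma_e\ell_{jk}+\beta_e$. These relations form a square linear system for the $\ell$'s outside $I$. Its matrix is the identity minus a matrix of homogeneous linear forms in $\gamma$. The determinant is a polynomial in $\gamma$ with constant term $1$, so it is nonzero. Hence the field $F=\mathbb R(\theta,I,y)$ contains every $\ell$, $z$, $x$ and $y$.

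By Lemma 2, we can freely prescribe $D\theta$ and the twists of $m+r$ of the functions $z$ and $\ell$. These values depend linearly on $D|_F$, so $F$ has transcendence degree at least $p+m+r$ over $\mathbb R$. On the other hand, $\mathbb R(y)$ has transcendence degree at most $m$. It therefore has degree exactly $m$, and $\theta$ and $I$ are algebraically independent over it.

By (3), each $x_{ik}$ is now a linear form in the polynomial ring $\mathbb R(y)[b,A]$. It involves exactly one basal rate, with coefficient one. Distinct states are thus non-associate irreducible elements, and no nontrivial monomial in them lies in $\mathbb R(y)$. So the distinct $\ell$'s are independent modulo $Z$, and $I$ contains them all.

Edges with a common tail lie in different classes. Distinct pairs $(e,\ell_{jk})$ therefore give distinct monomials $\gamma_e\ell_{jk}$, and the corresponding $z_{ek}$ are independent modulo $\mathbb R$. Their number is thus $m$, and their exponentials are algebraically independent. This proves (ii) and (iii).

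If $x_{ik}=x_{i'k'}$, compare the coefficients of $b$ and $A$. We find that $i=i'$, that the same edges enter $i$ in both experiments, and that their tails have equal states. Iterating upstream proves (i). ∎

## Appendix B: Proof of Proposition 2

We use capital letters for the members of the second system.

*Pairing the blocks.* Fix a block $(X;Y_1,\dots)$ and one of its members $Y$. Take a derivation $\partial$ that vanishes on $\mathcal C$ and on all other $Y$'s, with $\partial Y=Y$. The quantity $\varphi=\partial X/X$ is a quadratic divided by a linear polynomial in $\sigma(Y)$, so $\varphi\notin\mathcal C$.

For a monomial $\mu$ in the second system, let $q(\mu)$ and $r(\mu)$ be the exponents of $Y$ and $X$. Then $\partial\mu/\mu=q(\mu)+r(\mu)\varphi$. Applying $\partial$ to a block of the first system gives

$$\Lambda(q)+\varphi\Lambda(r)=0,\qquad\Lambda(q):=q(x)\,x-\sum_eq(y_e)\,a_e\sigma(y_e)\big(1-\sigma(y_e)\big).$$

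Here $\Lambda(q)=0$ only if $q$ vanishes on the whole block. If $r$ is nonzero on the block, then $\varphi$ lies in the field generated over $\mathcal C$ by that block's $y$'s. Two such fields meet in $\mathcal C$, so this happens for exactly one block. On every other block $r=0$, and hence $q=0$.

Thus each block of the second system appears in the expansions of exactly one block of the first. Work in the rational vector space of monomials modulo $\mathcal C$. By dimension, the span of each block of the first system is a sum of spans of blocks of the second. The converse holds by symmetry, so the blocks pair off with equal spans.

*Pairing the members.* Fix two paired blocks, each with $d+1$ members. Choose roots $\zeta=(\zeta_0,\dots,\zeta_d)$ of $x,y_1,\dots,y_d$ so that all members of both blocks are $\mathcal C$-multiples of integer Laurent monomials in $\zeta$. Over the algebraic closure of $\mathcal C$, the point $\zeta$ is generic on an irreducible hypersurface $\{g=0\}$ of the torus.

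The polynomial

$$\Phi=\Big(x-c-\sum_ea_e\sigma(y_e)\Big)\prod_e(1+y_e)$$

is irreducible, since it is linear in $x$ with coprime coefficients. Its coefficients are $1$ and the numbers $-(c+\sum_{e\in S}a_e)$, all nonzero. Its Newton polytope is therefore the cube $[0,1]^{d+1}$.

The map $\zeta\mapsto(x,y)$ is an isogeny of tori, up to translation. The preimage of $\{\Phi=0\}$ is thus a union of translates of $\{g=0\}$ by elements of its kernel. These translates all have the Newton polytope of $g$. Hence the parallelepiped spanned by the exponent vectors of $x,y_1,\dots,y_d$ is a translate of a dilate of that polytope.

The same holds for the second block. The two parallelepipeds are homothetic, so their edge vectors agree up to signs and a common rational factor $\rho>0$. Each member of the first block is therefore a $\mathcal C$-multiple of the $\pm\rho$ power of a partner in the second.

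*Roles and exponents.* If $x$ is paired with $X$, take any paired $y$ and $Y$. Otherwise, let $x$ be paired with $Y$ and let $y$ be paired with $X$. In both cases the remaining $y$'s are paired with the remaining $Y$'s. Let $\partial$ vanish on $\mathcal C$ and on these remaining variables, with $\partial y=y$.

We can write $x=(\alpha+\tilde\alpha y)/(1+y)$, where $\alpha\ne\tilde\alpha$ are annihilated by $\partial$. They are positive, being convex combinations of subset sums. Then

$$\mathcal E:=\frac{\partial x/x}{\partial y/y}=\frac{\tilde\alpha y}{\alpha+\tilde\alpha y}-\frac y{1+y},\qquad\frac1{\mathcal E}=\frac{\alpha y^{-1}+\alpha+\tilde\alpha+\tilde\alpha y}{\tilde\alpha-\alpha}.$$

In particular $|\mathcal E|<1$ pointwise. The same formulas hold for the quantity $\mathcal E'$ defined from $X$ and $Y$.

If $x$ were paired with $Y$, we would have $\mathcal E\mathcal E'=\pm1$, which is impossible. So $x$ is paired with $X$, and $\mathcal E=\pm\mathcal E'$, where the sign is the product of the signs of the two pairings.

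The identity $1/\mathcal E=\pm1/\mathcal E'$ is a linear relation among $Y^{\pm\rho}$, $Y^{\pm1}$ and $1$ over $\ker\partial$, in which $Y^{\rho}$ has a nonzero coefficient on the left. Distinct rational powers of $Y$ are linearly independent over $\ker\partial$, so $\rho=1$.

If all weights are positive, then $\mathcal E$ and $\mathcal E'$ are positive, and the two pairings have the same sign. This is the fact used in Remark 2. ∎
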